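\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\cD}{\mathcal D}

\begin{document}
\title{Cyclotomic lattices and the price of a Fourier model\\
within a Rademacher framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares pays $\sigma^2D$ for a regression model of dimension $D$, whether
the errors are Gaussian or random signs. With Gaussian errors this price is
unavoidable. We ask what the model spanned by the first $D$ Fourier vectors of
$\R^n$ really costs when the errors are signs. The answer is governed by the
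least divisor $d$ of $n$ above $n-D$, or above $(n-D)/2$ if $n$ is even. Up to an
explicit error factor, the minimax risk is $\sigma^2\mu$ for odd $n$ and
$\sigma^2\min(\mu,\mu^2)$ for even $n$, where $\mu=n2^{-d}$. Thus for every $n$
the noise can be removed exactly, with high probability, up to $D=n-C\log^3n$,
and for almost all $n$ there is a sharp cut-off at $d=\log_2n$. We also prove an
oracle inequality in which this risk replaces the variance term. It implies that
the minimax rate on Sobolev balls is that of noiseless interpolation.
\end{abstract}

\section{Introduction}

Massart and Rivoirard \cite{MR} have shown that two central facts of Gaussian
model selection, the oracle inequality and the cut-off at the minimal penalty,
survive when the errors are random signs. In their framework one observes
\begin{equation}\label{model}
Y=f+\sigma\epsilon ,
\end{equation}
where $f\in\R^n$ is unknown, $\sigma>0$ is known and
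$\epsilon_1,\dots,\epsilon_n$ are independent Rademacher variables. Their leading
example is the model $S_D$ spanned by the first $D$ Fourier vectors. If $f_D$
denotes the projection of $f$ on $S_D$, their benchmark is built from the
least-squares risk
\[
\|f-f_D\|^2+\sigma^2D .
\]
For Gaussian errors this benchmark is justified by the fact that the minimax risk
\[
\Risk_D=\inf_{T}\sup_{f\in S_D}\E_f\|T-f\|^2
\]
equals $\sigma^2D$. Our question is whether this third fact survives too. What is
$\Risk_D$ when the errors are signs, and can it replace the variance term when
$f$ lies outside the model?

A simple case shows what to expect. For $f\in S_D$, the $n-D$ highest Fourier
coefficients of $\epsilon$ are observed exactly. Two sign vectors which share
them differ by an integer vector of $S_D$. If $n$ is a power of $3$, these
integer vectors are just the vectors of period $n/d$, where $d$ is the least
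power of $3$ above $n-D$. A sign is therefore lost only when the $d$ signs of its
residue class are equal, and $\Risk_D=\sigma^2n2^{1-d}$. When $n$ has several
prime factors, residue classes with different moduli overlap and cancel. They
generate lattices whose rank can be proportional to $n$, and the difficulty is to
count the short vectors of these lattices.

We shall prove that the picture is nevertheless general (Theorem~\ref{main}). In
particular, for all $n$,
\[
\Risk_D\le\sigma^2\,2^{-(n-D)}e^{C\log^3n},
\]
and for almost all $n$ the risk has a sharp cut-off (Corollary~\ref{cutoff}). We
then construct an estimator whose risk at any $f\in\R^n$ is at most
$\Lambda\|f-f_D\|^2+\Risk_D$, where $\Lambda$ depends only on $D/n$
(Theorem~\ref{oracle}). Finally, the minimax risk on the Sobolev ball of
smoothness $\alpha$ and radius $R$ turns out to be of order
$R^2n^{-2\alpha}+\sigma^22^{-n}$, uniformly in $R$ and $\sigma$
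(Theorem~\ref{sobolev}). The lower bound of order $n^{-2\alpha/(2\alpha+1)}$
stated without proof in \cite[Section 3.4]{MR} therefore fails for signs. The
upper bounds and the cut-off theorems of \cite{MR} are not affected.

The closest earlier work concerns the inversion of incomplete Fourier data.
Levinson and Markel \cite{LM} describe the binary vectors which are determined by
their lowest frequencies when $n$ is a prime or a product of two primes. They
identify residue classes as the obstruction and observe that large constant
classes are rare. For general $n$, see \cite{PC,LV}, where every integer vector
is recovered from one coefficient per divisor of $n$. A band of consecutive
frequencies which achieves this may need a width of order $n$. Linear programming
recovers random signs from about $n/2$ generic measurements \cite{DT}, and
$o(n)$ measurements suffice if the matrix may be drawn at random \cite{WV}. Our
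results show that $C\log^3n$ consecutive Fourier coefficients suffice for every
$n$. A related question on the Boolean cube is studied in \cite{Chen,Levels}, and
semistable lattices also appear in \cite{Levels}. That irregular errors can
improve nonparametric rates is well known; see \cite{JMR}.

Section 2 is arithmetical: it counts the integer vectors of $S_D$ and bounds the
distance to $S_D$ of the other vectors with entries $0,\pm1$. Section 3 draws the
statistical consequences. The letters $c$ and $C$ denote positive absolute
constants, which may change from line to line.

\section{Integer vectors with a spectral gap}

We identify $\R^n$ with the $n$-periodic sequences, normed by
$\|y\|^2=\sum_{k=1}^ny_k^2$. We assume that $n\geq3$ and that $D<n$ is odd, so
that $S_D$ consists of the real combinations of the sequences
$(e^{2\pi ijk/n})_k$ with $|j|\le(D-1)/2$. (For even $D$ one may use the
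monotonicity of $\Risk_D$.) Let $\Pi$ and $\Pi^\perp$ be the orthogonal
projections on $S_D$ and on its complement. We set $\nu=1$ if $n$ is odd, $\nu=2$
if $n$ is even, and
\[
\rho=\frac n{n-D},\qquad
d=\text{the least divisor of $n$ such that }\nu d\geq n-D .
\]
The number of distinct prime factors of $n$ is denoted by $\omega(n)$.

\subsection{Orders of the frequencies}

A sequence $y$ of period $N$ has an expansion $y_k=\sum_\zeta\beta_\zeta\zeta^k$
over the $N$-th roots of unity, with
$\beta_\zeta=\beta_\zeta(y)=N^{-1}\sum_{k=0}^{N-1}y_k\zeta^{-k}$. If $y$ is
integer valued, the coefficients attached to the roots of a given order $m$ are
Galois conjugates. Either they all vanish or none does, and in the second case we
call $m$ \emph{active}. For a set $\cD$ of divisors of $n$, let $L_\cD$ be the
lattice of those $y\in\Z^n$ whose active orders belong to $\cD$. We write
$L(n,d)$ for $L_\cD$ when $\cD=\{m\mid n:\ n/m\geq d\}$.

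The frequencies missing from $S_D$ are those at angular distance less than
$\pi/\rho$ from $-1$. Setting $z^\sharp_k=(-1)^kz_k$, we thus have
\begin{equation}\label{gap}
\|\Pi^\perp z\|^2=n\sum_{|\arg\zeta|<\pi/\rho}|\beta_\zeta(z^\sharp)|^2 .
\end{equation}

\begin{proposition}\label{structure}
If $n$ is odd, $S_D\cap\Z^n=L(n,d)$. If $n$ is even, $z\in S_D\cap\Z^n$ if and
only if $z^\sharp$ belongs to $L(n,d)$ and has mean zero. For any multiple $N$ of
$d$, the nonzero vectors of $L(N,d)$ have squared norm at least $d$. Those of
$S_D\cap\Z^n$ have squared norm at least $\nu d$.
\end{proposition}

\begin{proof}
For odd $m$, the primitive $m$-th roots nearest to $-1$ are at angular distance
$\pi/m$. So for odd $n$ the order $m$ is allowed in $z$ exactly when
$n/m\geq n-D$. For even $n$, (\ref{gap}) shows that the order $m$ is allowed in
$z^\sharp$ exactly when $m\geq2$ and $2\pi/m\geq\pi/\rho$, the latter meaning
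$2n/m\geq n-D$.

If $y\in L(N,d)$ and $0<|j|<d$, the root $e^{2\pi ij/N}$ has order greater than
$N/d$, so its coefficient vanishes. This gives $d-1$ consecutive vanishing
coefficients, and $2d-1$ if $y$ has mean zero. By the Vandermonde determinant, as
in the BCH bound of coding theory, a nonzero $y$ then has at least $d$,
respectively $2d$, nonzero entries.
\end{proof}

We also need a divisibility property, in the spirit of the classical work on
vanishing sums of roots of unity \cite{dB}.

\begin{proposition}\label{integral}
Let $y$ be an integer sequence of period $N$ and let $m\mid N$. If no proper
multiple of $m$ is active, then $m\beta_\zeta\in\Z[\zeta]$ for every $\zeta$ of
order $m$.
\end{proposition}

\begin{proof}
The polynomial $P=\sum_{k=0}^{N-1}y_kX^k$ is divisible in $\Z[X]$ by the product
of the cyclotomic polynomials $\Phi_{mp^j}$, where $p^j>1$ ranges over the prime
powers dividing $N/m$. Modulo $p$, the polynomial $\Phi_{mp^j}$ is a positive
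power of $\Phi_m$, so $\Phi_{mp^j}(\bar\zeta)\in p\,\Z[\zeta]$. The product of
these factors $p$ is $N/m$. Hence $N\beta_\zeta=P(\bar\zeta)\in(N/m)\Z[\zeta]$.
\end{proof}

\subsection{The reverse Minkowski theorem at work}

The Gaussian mass of a lattice $L$ is
$\Theta_L(\eta)=\sum_{y\in L}e^{-\eta\|y\|^2}$. By Poisson summation, the same
sum over a translate of $L$ is at most $\Theta_L(\eta)$. If the nonzero vectors
of $L$ have squared norm at least $w$, then
\begin{equation}\label{cool}
\Theta_L(\eta)-1\le e^{-(\eta-\eta')w}\bigl(\Theta_L(\eta')-1\bigr)
\qquad\text{for }\eta\geq\eta'>0 .
\end{equation}
Our main tool is due to Regev and Stephens-Davidowitz \cite{RS}.

\begin{theorem}\label{RM}\textbf{(Reverse Minkowski theorem)}
Let $L$ be a lattice of rank at most $n$, all of whose nonzero sublattices have
covolume at least $1$ in their linear span. Then $\Theta_L(\pi t^2)\le3/2$ for
$t=10(\log n+2)$.
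\end{theorem}

From it we derive the following bound, in which $s(n)=C_0(1+\log n)^3$ and
$C_0\geq1$ is a sufficiently large absolute constant.

\begin{proposition}\label{mass}
Let $n_0$ be the least common multiple of the divisors of $n$ which do not exceed
$d\,s(n)$, and let $s_0=s(n_0)$. For all $\eta\geq s_0/d$,
\[
\log\Theta_{L(n,d)}(\eta)\le1+n\,e^{s_0-\eta d}.
\]
\end{proposition}

The proof uses the next claim twice, once for $n$ and once for $n_0$. The claim
holds for every integer $n\geq1$.

\begin{claim}\label{peel}
Let $\cD'\subseteq\cD$ be sets of divisors of $n$, where $\cD'$ is closed under
taking divisors and may be empty. If $\eta n/m\geq s(n)$ for all
$m\in\cD\setminus\cD'$, then $\Theta_{L_\cD}(\eta)\le2\,\Theta_{L_{\cD'}}(\eta)$.
\end{claim}

\begin{proof}
Let $m\mid n$ and $\zeta=e^{2\pi i/m}$. Let $\Gamma_m$ be the lattice $\Z[\zeta]$
with squared norm $|\xi|_m^2=m^{-1}\sum_\tau|\tau(\xi)|^2$, the sum being over
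the $\varphi(m)$ embeddings in $\mathbb C$. By the formula for the cyclotomic
discriminant \cite[Proposition 2.7]{Wa}, its Gram determinant is
$\gamma(m)^{-\varphi(m)}$, where
\[
\gamma(m)=\prod_{p\mid m}p^{1/(p-1)}\le\gamma(n)\le C(1+\log n).
\]
For the last inequality, Mertens' estimate handles the primes below $\log n$, and
the others contribute $O(1)$ to $\log\gamma(n)$.

Among the nonzero sublattices of a lattice which minimize
$(\text{covolume})^{1/\text{rank}}$, one contains all the others \cite{Gr}. It is
therefore invariant under the isometries of the lattice. In $\Gamma_m$ it is
invariant under multiplication by $\zeta$, so it is an ideal. It thus has full
rank, and by minimality it equals $\Gamma_m$. Consequently
$\sqrt{\gamma(n)}\,\Gamma_m$ satisfies the assumption of Theorem~\ref{RM}, and in
particular its nonzero vectors have norm at least $1$. Choose $C_0$ so that
$s(n)\geq2\pi t^2\gamma(n)$ for all $n$. Then (\ref{cool}) gives
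\begin{equation}\label{piece}
\Theta_{\Gamma_m}(s(n))\le1+\tfrac12e^{-\pi t^2}\le1+\frac1{2n}.
\end{equation}

Now add the elements of $\cD\setminus\cD'$ to $\cD'$ in increasing order. When $m$
is added to the current set $\mathcal E$, no multiple of $m$ belongs to
$\mathcal E$. By Proposition~\ref{integral}, the map
$y\mapsto\xi=m\beta_\zeta(y)$ sends $L_{\mathcal E\cup\{m\}}$ into $\Gamma_m$,
with kernel $L_{\mathcal E}$. Write $y$ as the orthogonal sum $y'+y''$, where
$y''$ collects the frequencies of order $m$. Then $y''$ is determined by $\xi$,
and $\|y''\|^2=(n/m)|\xi|_m^2$. For a fixed $\xi$ in the image, $y'$ ranges over
a translate of $L_{\mathcal E}$. Hence
\[
\Theta_{L_{\mathcal E\cup\{m\}}}(\eta)\le
\Theta_{L_{\mathcal E}}(\eta)\,\Theta_{\Gamma_m}(\eta n/m).
\]
There are at most $n$ steps, so (\ref{piece}) proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mass}]
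Note that $d\mid n_0$. Claim~\ref{peel}, applied to $n_0$ with $\cD'$ empty,
gives $\Theta_{L(n_0,d)}(s_0/d)\le2$. By (\ref{cool}) and
Proposition~\ref{structure},
\begin{equation}\label{small}
\Theta_{L(n_0,d)}(\eta)\le1+e^{s_0-\eta d}.
\end{equation}
Next let $\cD=\{m\mid n:n/m\geq d\}$ and
$\cD'=\{m\mid n:\gcd(n/m,n_0)\geq d\}$. If $m\in\cD\setminus\cD'$, then $n/m$
does not divide $n_0$. So $n/m>d\,s(n)$ and $\eta n/m\geq s(n)$.
Claim~\ref{peel} gives $\Theta_{L(n,d)}(\eta)\le2\Theta_{L_{\cD'}}(\eta)$.

Finally, split $y\in L_{\cD'}$ into the $n/n_0$ sequences $(y_{a+kn/n_0})_k$,
each of period $n_0$. A frequency $e^{2\pi ij/n}$ of order $m\in\cD'$ becomes
$e^{2\pi ij/n_0}$, whose order is $n_0/\gcd(n/m,n_0)\le n_0/d$. These sequences
therefore belong to $L(n_0,d)$, and their squared norms add up to $\|y\|^2$. It
follows that $\Theta_{L_{\cD'}}\le\Theta_{L(n_0,d)}^{\,n/n_0}$, and we conclude
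by (\ref{small}).
\end{proof}

\subsection{Szeg\H o's prediction lemma revisited}

A bounded sequence with a spectral gap can be predicted accurately from finitely
many of its past values. This idea goes back to Szeg\H o; see
\cite[Section 3]{BSW}, and \cite{BE} for related bounds which are exponential in
the inverse length of the gap. We need an explicit version which predicts in both
directions. We obtain it from the Fourier transform of Kaiser's window \cite{KS}.

\begin{proposition}\label{filter}
For every integer $M\geq2$ there are an integer $1\le r\le C\rho^2\log^2M$ and a
real sequence $(h_t)_{t\in\Z}$ with
\[
|h_0|=|h_r|=1,\qquad\sum_{t\notin[0,r]}|h_t|\le\frac1{4M},\qquad
\|h\|_1\le\exp(C\rho\log^2M),
\]
such that the operator $(Hg)_j=\sum_th_tg_{j+t}$ vanishes on $S_D$. In particular
$\|Hg\|\le\|h\|_1\|\Pi^\perp g\|$ for all $g\in\R^n$.
\end{proposition}

\begin{proof}
Let $a=\pi/(4\rho)$ and $r=\lceil(C_1a^{-1}\log M)^2\rceil$, where $C_1\geq2$ is
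a large absolute constant. Define
\[
G(t)=\Bigl(\frac{\sin u}{u}\Bigr)^4,\qquad\text{where }u^2=a^2(t+1)(t-r-1).
\]
This function is entire, of exponential type at most $\pi/\rho$, and satisfies
$G(r-t)=G(t)$. On the real line it is nonnegative and $O(t^{-4})$ at infinity. By
the Paley--Wiener theorem and Poisson summation,
$\sum_{t\in\Z}G(t)e^{it\theta}=0$ whenever $\theta$ is at distance more than
$\pi/\rho$ from $2\pi\Z$. So $H$ vanishes on $S_D$ if we set
$h_t=(-1)^tG(t)/G(0)$.

We have $G(-1)=1$ and $G(-1-l)\le(a^2rl)^{-2}\le l^{-2}$ for $l\geq1$. Hence
$\sum_{t\notin[0,r]}G(t)\le6$. On the other hand
$G(0)=G(r)=(\lambda^{-1}\sinh\lambda)^4$ with
$\lambda=a\sqrt{r+1}\geq C_1\log M$, and this is at least $24M$ if $C_1$ is large
enough. Finally $G\le e^{2a(r+2)}$ on $[0,r]$, which bounds $\|h\|_1$.
\end{proof}

\subsection{Application to differences of sign vectors}

The point of the next bound is that it depends on $n$ only through $\rho$.

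\begin{proposition}\label{separation}
If $z\in\{-1,0,1\}^n$ does not belong to $S_D$, then
\[
\|\Pi^\perp z\|\geq\exp\bigl(-C\rho\log^2(2\rho)\bigr).
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{filter} with $M=\lceil C_2\rho^3\rceil$, the absolute
constant $C_2$ being so large that $2^M>(2M+1)^r$. We use the pigeonhole
principle as in Siegel's lemma. Two of the sequences $(\sum_{l\in I}z_{k+l})_k$,
$I\subseteq\{0,\dots,M-1\}$, agree for $1\le k\le r$. Their difference
$u_k=\sum_{l<M}c_lz_{k+l}$ vanishes there, and the coefficients
$c_l\in\{-1,0,1\}$ are not all zero. Moreover
\[
\max_k|u_k|\le M,\qquad\max_k|(Hu)_k|\le M\|h\|_1\|\Pi^\perp z\| .
\]
If the last bound is at least $3/4$, we are done. Otherwise
$u_j=\dots=u_{j+r-1}=0$ implies $|u_{j+r}|<3/4+1/4$, so $u=0$ by induction. Every
frequency of $z$ is then a root of $\sum c_lX^l$, and $z^\sharp$ has fewer than
$M$ frequencies. Its largest active order $m$ satisfies $\varphi(m)<M$, whence
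$m\le2M^2$. Write $\beta_\zeta=\beta_\zeta(z^\sharp)$, so that
$|\beta_\zeta|\le1$.

Suppose first that $m\le2\rho$. Only $\zeta=1$ can then contribute to
(\ref{gap}), so $\beta_1\neq0$. The sequence $z^\sharp$ has the period
$\operatorname{lcm}(1,\dots,m)\le e^{C\rho}$, and therefore
$|\beta_1|\geq e^{-C\rho}$.

Suppose now that $v=m/(2\rho)>1$. Let $N\geq1$ be the number of integers
$1\le j<v$ which are prime to $m$. Chebyshev's estimate gives
\[
cv-C\le\sum_{p<v}\log p\le N\log m+\log m ,
\]
so that $N\geq cm/(\rho\log m)$. By Proposition~\ref{integral}, the numbers
$m\beta_\zeta$ with $\zeta$ of order $m$ are the conjugates of a nonzero
algebraic integer. The product of the corresponding $|\beta_\zeta|$ is thus at
least $m^{-m}$. At least $N$ of these coefficients appear in (\ref{gap}), and the
largest of those is at least $m^{-m/N}\geq\exp(-C\rho\log^2m)$ in modulus.
\end{proof}

\section{Minimax estimation with Rademacher errors}

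We return to the model (\ref{model}). By scaling, we take $\sigma=1$ in the
proofs of the first three subsections.

\subsection{Pitman's estimator and Gaussian mass}

Call \emph{fibre} of $\epsilon$ the set of sign vectors $x$ with
$\Pi^\perp x=\Pi^\perp\epsilon$. When $f\in S_D$ the fibre is observed, since
$\Pi^\perp Y=\sigma\Pi^\perp\epsilon$. Pitman's estimator subtracts its average:
\[
f^\star=Y-\sigma\,\E(\epsilon\mid\Pi^\perp\epsilon).
\]
Its minimaxity is classical \cite{GS}. The inequality below links it with
Section~2.

\begin{proposition}\label{pitman}
For all $f\in S_D$ we have $\E_f\|f^\star-f\|^2=\Risk_D$ and
$\mathbb P_f\{f^\star\neq f\}\le\Risk_D/\sigma^2$. Moreover, for
$0<\eta<\log2$,
\begin{equation}\label{link}
\Risk_D\le\frac{2\sigma^2}{\log2-\eta}\,\log\Theta_{S_D\cap\Z^n}(\eta).
\end{equation}
\end{proposition}

\begin{proof}
The risk of $f^\star$ is constant on $S_D$. Take $f$ uniform on the centered ball
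of radius $A$ in $S_D$. On the event $\|\Pi Y\|\le A-\sqrt n$, whose probability
tends to $1$ as $A\to\infty$, the posterior law of $\epsilon$ is uniform on the
fibre. So the Bayes risk tends to the risk of $f^\star$, which is therefore
minimax.

Given $\epsilon$, draw $\epsilon'$ uniformly in its fibre and set
$Z=(\epsilon-\epsilon')/2\in S_D\cap\Z^n$. Then $\Risk_D=2\,\E\|Z\|^2$. If
$f^\star\neq f$, the fibre has at least two points and $Z\neq0$ with conditional
probability at least $1/2$. This proves the second assertion. Finally, $Z=z$
forces $\epsilon=z$ on the support of $z$, so
$\mathbb P\{Z=z\}\le2^{-\|z\|^2}$. By Jensen's inequality,
\[
e^{(\log2-\eta)\E\|Z\|^2}\le\E\,e^{(\log2-\eta)\|Z\|^2}
\le\Theta_{S_D\cap\Z^n}(\eta),
\]
which is (\ref{link}).
\end{proof}

\subsection{Cut-off for the risk: the role of the divisors}

We can now state our main result.

\begin{theorem}\label{main}
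Let $n\geq3$ and let $D<n$ be odd. Set
\[
\mu=n2^{-d},\qquad\Delta=\min\{\log n,\ \omega(n)\log(d\log n)\}.
\]
Then
\[
\frac1{4d}\,\min(\mu,\mu^\nu)\ \le\ \frac{\Risk_D}{\sigma^2}\ \le\
e^{C\Delta^3}\min(\mu,\mu^\nu).
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. By Proposition~\ref{structure},
$\Theta_{S_D\cap\Z^n}\le\Theta_{L(n,d)}$. With the notation of
Proposition~\ref{mass}, let
\[
\eta_1=\log2-1/d,\qquad\bar\mu=n\,e^{s_0-\eta_1d}=e^{s_0+1}\mu .
\]
Assume first that $\bar\mu\geq1$. If $\eta_1<s_0/d$, then $\Risk_D\le n\le\bar\mu$.
Otherwise (\ref{link}) and Proposition~\ref{mass} give
$\Risk_D\le2d(1+\bar\mu)\le4d\bar\mu$.

Assume next that $\bar\mu<1$. Then $\eta_2=(s_0+\log n)/d$ is smaller than
$\eta_1$, and $\Theta_{S_D\cap\Z^n}(\eta_2)\le e^2$ by Proposition~\ref{mass}.
Using (\ref{cool}) with $w=\nu d$, we get
\[
\Theta_{S_D\cap\Z^n}(\eta_1)-1\le e^2e^{-(\eta_1-\eta_2)\nu d}=e^2\bar\mu^\nu ,
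\]
and (\ref{link}) gives $\Risk_D\le15d\bar\mu^\nu$. In all cases,
\[
\Risk_D\le15d\,e^{2s_0+2}\min(\mu,\mu^\nu).
\]
Now $d\le n_0\le n$, and each prime power dividing $n_0$ is at most $d\,s(n)$.
Hence $1+\log n_0\le C\Delta$, which proves the upper bound.

For the lower bound, split $\{1,\dots,n\}$ into its $b=n/d$ residue classes
modulo $b$. Each class has $d$ elements, and its indicator belongs to $L(n,d)$.
Let $N$ be the number of classes on which $\epsilon$ (for odd $n$) or
$\epsilon^\sharp$ (for even $n$) is constant. It is binomial with parameters $b$
and $p=2^{1-d}$. Reveal which classes these are, and all the signs outside them.
The $N$ constant values remain independent uniform signs.

If $n$ is odd, the revealed information determines $\Pi^\perp\epsilon$. Since
further conditioning can only decrease a mean square error,
$\Risk_D\geq d\,\E N=2\mu$.

If $n$ is even, reveal also the sum $\Sigma$ of the $N$ values. By
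Proposition~\ref{structure}, this again determines $\Pi^\perp\epsilon$. Each
value now has conditional variance $1-(\Sigma/N)^2$, whose mean given $N$ is
$1-1/N$. So $\Risk_D\geq d\,\E(N-1)_+$. Here $b\geq2$, and
\[
\E(N-1)_+=\sum_{l=1}^{b-1}p\bigl(1-(1-p)^l\bigr)
\geq\sum_{l=1}^{b-1}\frac{pl}{2b}\min(1,bp)\geq\frac{bp}8\min(1,bp).
\]
It remains to substitute $bp=2\mu/d$.
\end{proof}

\begin{corollary}\label{cutoff}
For all $n\geq3$ and odd $D<n$,
\[
\bigl|\log_2(\Risk_D/\sigma^2)+\nu d\bigr|\le C\log^3n,
\qquad\text{and so}\qquad\Risk_D\le\sigma^22^{-(n-D)}e^{C\log^3n}.
\]
Moreover, fix $\delta\in(0,1)$ and let $n\to\infty$ with
$\omega(n)\le(\log n)^{1/4}$, the odd integer $D<n$ depending on $n$.
\begin{enumerate}
\item If $d\geq(1+\delta)\log_2n$, then $\Risk_D/\sigma^2\to0$. With probability
tending to $1$, $\epsilon$ is determined by its $n-D$ highest Fourier
coefficients, and $f^\star=f$ for all $f\in S_D$.
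\item If $d\le(1-\delta)\log_2n$, then $\Risk_D/\sigma^2\geq n^\delta/(4\log_2n)$.
With probability tending to $1$, these coefficients do not determine $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $2^{-\nu d}\le\min(\mu,\mu^\nu)\le n^22^{-\nu d}$, $\Delta\le\log n$ and
$\nu d\geq n-D$, which gives the first two bounds. In case 1,
$\Delta\le2d^{1/4}\log d$, so $\Delta^3=o(d)$, while
$\mu\le2^{-\delta d/(1+\delta)}$. We conclude by Theorem~\ref{main} and
Proposition~\ref{pitman}. In case 2, $\mu\geq n^\delta$. The number of classes
with constant value $+1$ is binomial with mean $\mu/d\to\infty$, and so is the
number with constant value $-1$. Changing the signs on one class of each kind
gives another point of the fibre.
\end{proof}

\noindent\textbf{Comment}\\
By the Hardy--Ramanujan theorem, the condition on $\omega(n)$ holds on a set of
integers of density one. It also holds for the large powers of any fixed integer.
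For $n=10^k$, since the ratio of consecutive numbers $2^a5^b$ tends to $1$, the
cut-off is at $n-D\sim2\log_2n$. For $n=15^k$ it is at $n-D\sim\log_2n$, and for
prime $n$ case 2 never occurs. For integers with very many prime factors, we only
locate the transition between $d\approx\log_2n$ and $d=C\log^3n$. We do not know
whether the first value is always the right one.

\subsection{An oracle type inequality without the variance term}

Pitman's estimator is defined only when the model is exactly true, and one might
fear that the preceding results disappear in the presence of bias. The next
theorem shows that they do not.

\begin{theorem}\label{oracle}
Let $n\geq3$ and let $D<n$ be odd. There is an estimator $\tilde f$ such that,
for all $f\in\R^n$,
\begin{equation}\label{orac}
\E_f\|\tilde f-f\|^2\le
\exp\bigl(C\rho\log^2(2\rho)\bigr)\,\|f-f_D\|^2+\Risk_D .
\end{equation}
Conversely, if $\Lambda>0$ and an estimator $T$ satisfies
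$\E_f\|T-f\|^2\le\Lambda\|f-f_D\|^2+n\sigma^2/20$ for all $f\in\R^n$, then
$\Lambda\geq\rho\,(2^\rho-1)/20$.
\end{theorem}

Let us describe the estimator. Take $r$, $h$ and $H$ from
Proposition~\ref{filter} with $M=2$. Say that $x\in\{-1,1\}^n$ \emph{fits at} $j$
if
\[
\Bigl|(HY)_j-\sum_{t=0}^rh_tx_{j+t}\Bigr|<\frac12 .
\]
If some sign vectors fit at every $j$, let $\tilde\epsilon$ be the average of
those among them which minimize $\|\Pi^\perp(Y-x)\|$. Otherwise, for each $k$,
choose $x$ fitting along the longest possible run $k,k+1,\dots$ and set
$\tilde\epsilon_k=x_k$. In both cases $\tilde f=Y-\tilde\epsilon$.

Call $j$ \emph{bad} if $|(Hf)_j|\geq1/4$. The number $B$ of bad indices in a
period is deterministic, and
\begin{equation}\label{bad}
B\le16\|h\|_1^2\,\|f-f_D\|^2 .
\end{equation}
If $j$ is not bad, every vector in the fibre of $\epsilon$ fits at $j$. The proof
rests on the fact that a bad index spoils few signs on average.

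\begin{claim}\label{local}
For all $f\in\R^n$ we have $\E_f\|\tilde f-f\|^2\le8r(r+1)\max(B,1)$.
\end{claim}

\begin{proof}
Fix $k$. Let $\ell_k$ be the largest $\ell\le n$ such that none of
$k,\dots,k+\ell-1$ is bad. Since $\epsilon$ fits along this run, so does every
$x$ used to define $\tilde\epsilon_k$. If $\tilde\epsilon_k\neq\epsilon_k$, one
of them has $x_k\neq\epsilon_k$. The vector $z=(\epsilon-x)/2$ then agrees with
$\epsilon$ on its support and satisfies
\begin{equation}\label{recur}
z_k\neq0,\qquad\Bigl|\sum_{t=0}^rh_tz_{j+t}\Bigr|<\frac12
\quad\text{for }k\le j<k+\ell_k .
\end{equation}
These conditions do not involve $\epsilon$. As $|h_r|=1$, they determine the
integer $z_{j+r}$ from the $r$ preceding ones. So at most $3^r$ strings
$(z_k,\dots,z_{k+\ell_k-1})$ are possible. As $|h_0|=1$, a block of $r$ zeros in
such a string would propagate backwards to $z_k$. Each string therefore has at
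least $\lfloor\ell_k/r\rfloor$ nonzero entries, and a union bound gives
\[
\mathbb P_f\{\tilde\epsilon_k\neq\epsilon_k\}\le p(\ell_k),\qquad
p(\ell)=\min\bigl(1,3^r2^{-\lfloor\ell/r\rfloor}\bigr).
\]
Note that $\sum_{\ell\geq0}p(\ell)\le2r(r+1)$. If $B\geq1$, then $k+\ell_k$ is
bad, so each value of $\ell_k$ occurs for at most $B$ indices $k$. If $B=0$, then
$\ell_k=n$ for all $k$, and $np(n)\le\sum_\ell p(\ell)$. Since
$|\tilde\epsilon_k-\epsilon_k|\le2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Let $b=\|f-f_D\|$. Let $b_0$ be the smaller of $1/(4\|h\|_1)$ and the lower bound
in Proposition~\ref{separation}. By (\ref{bad}), $B\le b^2/b_0^2$.

If $b\geq b_0$, Claim~\ref{local} bounds the risk by $8r(r+1)b^2/b_0^2$, which
gives (\ref{orac}). If $b<b_0$, there is no bad index. The vectors $x$ in the
fibre of $\epsilon$ then fit everywhere and satisfy $\|\Pi^\perp(Y-x)\|=b$. For
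any other sign vector, Proposition~\ref{separation} gives
$\|\Pi^\perp(Y-x)\|\geq2b_0-b>b$. So $\tilde\epsilon$ is the average of the
fibre, and the risk equals $\Risk_D$.

The converse is a standard capacity argument. Take $f=\tau\Pi^\perp g+A\,\Pi g$,
where $g$ is standard Gaussian, independent of $\epsilon$, and
$\tau^2=\rho/(20\Lambda)$. Then $\E\|T-f\|^2\le n/10$. The sign of $Y_k-T_k$ can
differ from $\epsilon_k$ only if $|T_k-f_k|\geq1$, so the average probability of
such an error is at most $1/10$. The binary entropy of $1/10$ is less than
$\frac12\log2$. Fano's inequality for each coordinate and the Gaussian maximum
entropy bound therefore yield
\[
\frac n2\log2\le I(\epsilon;Y)\le
\frac{n-D}2\log(1+\tau^{-2})+\frac D2\log(1+A^{-2}).
\]
Letting $A\to\infty$, we obtain $1+\tau^{-2}\geq2^\rho$.
\end{proof}

\noindent\textbf{Comment}\\
The last term of (\ref{orac}) cannot be improved. The two bounds on the constant
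in front of the bias differ by a factor $\log^2(2\rho)$ in the exponent. They
show that exact recovery near the cut-off is very sensitive to bias, whereas a
model of dimension $0.99n$ costs only an absolute constant times its squared
bias, plus an exponentially small term.

\subsection{Adaptive estimation on Sobolev balls}

Following \cite{MR}, suppose now that $Y_k=f(k/n)+\sigma\epsilon_k$ for
$1\le k\le n$. For an integer $\alpha\geq1$, let $W^{per}(\alpha,R)$ be the set
of $1$-periodic functions such that $f^{(\alpha-1)}$ is absolutely continuous and
$\|f^{(\alpha)}\|_{\mathbb L_2}\le R$. We write
$\|g\|_n^2=n^{-1}\sum_kg(k/n)^2$, and use the same notation for vectors.

\begin{theorem}\label{sobolev}
There are positive constants $c_\alpha$ and $C_\alpha$, depending only on
$\alpha$, such that for all $n\geq4$, $R>0$ and $\sigma>0$,
\[
c_\alpha\bigl(R^2n^{-2\alpha}+\sigma^22^{-n}\bigr)\le
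\inf_T\sup_{f\in W^{per}(\alpha,R)}\E_f\|T-f\|_{\mathbb L_2}^2\le
C_\alpha\bigl(R^2n^{-2\alpha}+\sigma^22^{-n}\bigr).
\]
The upper bound is achieved by an estimator which depends neither on $\alpha$ nor
on $R$.
\end{theorem}

For fixed $R$ and $\sigma$ and large $n$, the changes of sign can simply be read
from the increments of $Y$. The content of the theorem is its uniformity: no
logarithmic factor is lost when the increments of $f$ are comparable with
$\sigma$.

\medskip

\begin{proof}
Let $D=2J+1$ be the largest odd integer not exceeding $n/4$. Then $J+1>n/12$,
$\rho\le4/3$ and $\nu d=n$. By Proposition~\ref{structure}, the integer vectors
of $S_D$ are the constant ones. The only fibre with more than one point is thus
the pair of constant sign vectors, and
$\Risk_D=\Risk_1=\sigma^2n2^{1-n}$.

Let $g$ be the Fourier partial sum of $f$ of degree $J$. Comparing $f-g$ with the
step function built from its samples, we have
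$\|f-g\|_n\le\|f-g\|_{\mathbb L_2}+n^{-1}\|(f-g)'\|_{\mathbb L_2}$. Parseval's
identity then gives
\[
\|f-g\|_{\mathbb L_2}+\|f-g\|_n\le C_\alpha Rn^{-\alpha}.
\]
Let $T$ be the trigonometric polynomial of degree at most $J$ whose samples are
$\Pi\tilde f$. The two norms agree on such polynomials, so
\[
\|T-g\|_{\mathbb L_2}=\|\Pi(\tilde f-g)\|_n\le\|\tilde f-f\|_n+\|f-g\|_n .
\]
By Theorem~\ref{oracle},
$\E_f\|\tilde f-f\|_n^2\le C\|f-g\|_n^2+\sigma^22^{1-n}$. This proves the upper
bound.

The two functions $\pm\sqrt2R(2\pi n)^{-\alpha}\sin(2\pi nt)$ belong to the ball
and vanish on the design, so the minimax risk is at least
$R^2(2\pi n)^{-2\alpha}$. The ball also contains every constant $a$, and
$\|T-a\|_{\mathbb L_2}\geq|\int_0^1T-a|$ for any estimator $T$. The minimax risk
is therefore also at least $\Risk_1/n=\sigma^22^{1-n}$.
\end{proof}

\end{document}
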